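# Consistency of Combinatorial Sequential Monte Carlo with Bounded Weights using a Heterozygosity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combinatorial Sequential Monte Carlo (CSMC) approximates a posterior over phylogenetic trees by moving weighted particles through a ranked partially ordered set. Wang, Bouchard-Côté and Doucet (2015) proved that, with multinomial resampling, bounded weights and a bounded test function, its estimates converge in $L^2$. In this paper, we give a short self-contained proof of their theorem in its full generality. Instead of decomposing the error, we adapt the classical calculation of the heterozygosity lost by a finite population: we expand one square and discard its diagonal terms. Under the same assumptions, this also yields unbiasedness and a bound on the mean squared error that is attained for every number of particles.

KEY WORDS: sequential Monte Carlo; consistency; phylogenetics; poset; Wright–Fisher model.

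## 1 Introduction

Bayesian phylogenetic inference calls for integrals over tree topologies and branch lengths that can rarely be computed exactly. The CSMC algorithm of Wang et al. (2015) estimates them by growing $K$ forests, one merge at a time. Since a tree can be assembled in several orders, the weights include a backward kernel in the manner of Del Moral et al. (2006). The method has since been used within particle Gibbs sampling (Wang and Wang 2021) and variational inference (Moretti et al. 2021). Its main theoretical guarantee is the $L^2$ convergence stated in Proposition 5 of Wang et al. (2015).

Results of this type have been proved in three main ways. The first splits the error into a new sampling error and an inherited error, and combines them by the triangle inequality (Crisan and Doucet 2002). The original proof for CSMC takes this route, through four lemmas, a corollary and an induction. Rebeschini and van Handel (2015, Section 1.1) give a very short version for normalized measures, but it also needs the weights to be bounded away from zero.

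The second writes the error as a sum of orthogonal martingale increments and estimates their conditional variances (Del Moral 2004; Schweizer 2012, Section 2.4; Webber 2019, Section 2). The third computes the second moment exactly, as a sum over the ways in which two ancestral lines can meet (Cérou et al. 2011; Lee and Whiteley 2018).

Our main contribution is a proof that needs neither an error decomposition nor ancestral lines. If an unbiased estimate $X$ lies in $[-B,B]$, an upper bound on its variance amounts to a lower bound on $\mathbb E[B^2-X^2]$. This quantity is an average of nonnegative terms, one for each pair of particles. We may therefore keep only the pairs of distinct particles, which are conditionally independent.

The idea is borrowed from the decay of heterozygosity in population genetics (Wright 1931), a field whose connection with resampling is well known (see Koskela et al. 2020). The closest earlier work on particle methods is that of Cérou et al. (2011), who also separate equal from distinct pairs. Their formula keeps track of the equal pairs, whereas we need only the sign of their contribution.

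As a second contribution, we show on a small poset that the resulting bound cannot be improved under these assumptions.

## 2 Background and notation

### 2.1 Partial states

Let $\mathcal S$ be a measurable space of *partial states*, with a measurable *rank* $\rho:\mathcal S\to\{0,\dots,R\}$. In phylogenetics, $\mathcal S$ is a poset of forests and $\rho$ counts merges. For a finite positive measure $\lambda$, we write $\lambda\phi$ for the integral of $\phi$, $\|\lambda\|$ for the total mass, and $\bar\lambda=\lambda/\|\lambda\|$.

Let $\pi$ be a finite positive measure on $\mathcal S$, and let $\pi_r$ be its restriction to the states of rank $r$. The target is $\pi_R$, carried by the set $\mathcal X$ of states of rank $R$. Functions on $\mathcal X$ are extended by zero to $\mathcal S$.

We are given two probability kernels: a proposal $\nu^+_x$ for $\rho(x)<R$, and a backward kernel $\nu^-_y$ for $\rho(y)>0$. States of rank $R$ have no successor and states of rank $0$ have no parent, so we set the corresponding kernels to zero there. Neither the algorithm nor the proof depends on this convention. On $\mathcal S\times\mathcal S$, define

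$$\tau^+(dx,dy)=\pi(dx)\,\nu_x^+(dy),\qquad \tau^-(dx,dy)=\pi(dy)\,\nu_y^-(dx).$$

### 2.2 The CSMC algorithm

The algorithm uses an initial state $\perp$ and a measurable weight function $w:\mathcal S\times\mathcal S\to[0,\infty)$. It starts from $\pi_{0,K}=\delta_\perp$. At rank $r=1,\dots,R$, given all earlier draws, it samples $K$ independent pairs

$$S_k\sim\bar\pi_{r-1,K},\qquad S_k'\mid S_k\sim\nu^+_{S_k},$$

and defines the measure $\pi_{r,K}$ by

$$\pi_{r,K}\phi=\frac1K\sum_{k=1}^K Z_k,\qquad Z_k=\|\pi_{r-1,K}\|\,w(S_k,S_k')\,\phi(S_k').\tag{1}$$

If $\|\pi_{r-1,K}\|=0$, nothing is sampled and every $Z_k$ is zero.

## 3 Methodology

### 3.1 Neutral setup

We first recall the classical calculation in a model without weights. Each of $K$ individuals has type $+1$ or $-1$. Each of their $K$ offspring independently copies the type of a uniformly chosen parent. Given parents of average type $Y$, the offspring types $Z_k$ are independent with mean $Y$. Their average $X$ satisfies

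$$1-X^2=\frac1{K^2}\sum_{k,l}(1-Z_kZ_l).$$

The $K$ diagonal terms vanish, and each of the others has conditional mean $1-Y^2$. Hence the expected *heterozygosity*, $\mathbb E[1-X^2]/2$, is multiplied by $1-1/K$ in each generation.

In CSMC, the $Z_k$ range over an interval rather than its two endpoints. The diagonal terms are then nonnegative, so the identity becomes an inequality in the direction needed for consistency.

### 3.2 General setup

The result rests on the following conditions.

**Assumption 1.** *The function $w$ is a density of $\tau^-$ with respect to $\tau^+$.*

**Assumption 2.** *We have $\pi_0=\delta_\perp$, and $\rho(y)=\rho(x)+1$ whenever $w(x,y)>0$.*

Both follow from Assumptions 3 and 4 of Wang et al. (2015). There, $w$ is a version of $d\tau^-/d\tau^+$ that is positive exactly when $y$ covers $x$ in a ranked poset, and covering raises the rank by one. Their further condition that the Hasse diagram be connected is not needed.

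**Proposition 3.** *Let Assumptions 1 and 2 hold, with $w\le C_2$, and let $\phi:\mathcal S\to\mathbb R$ be measurable with $|\phi|\le C_1$. For $K\ge1$ and $1\le r\le R$, put $B=C_1C_2^r$. Then $\mathbb E[\pi_{r,K}\phi]=\pi_r\phi$, and*

$$\mathbb E\big[(\pi_{r,K}\phi-\pi_r\phi)^2\big]\;\le\;\Big\{1-\Big(1-\frac1K\Big)^r\Big\}\big\{B^2-(\pi_r\phi)^2\big\}\;\le\;\frac{rB^2}{K}.\tag{2}$$

*In particular, $\pi_{r,K}\phi\to\pi_r\phi$ in $L^2$ as $K\to\infty$, for every $r\in\{1,\dots,R\}$.*

The last assertion is Proposition 5 of Wang et al. (2015). The appendix contains the whole proof, which uses no auxiliary result.

### 3.3 The finite case

Finite posets need no separate analysis, whether or not their Hasse diagram has cycles. Suppose that $\mathcal S$ is finite, $\pi$ is positive on $\mathcal S$, $\pi_0=\delta_\perp$, and proposals raise the rank by one. Suppose also that $\nu_x^+(y)=0$ implies $\nu_y^-(x)=0$. The CSMC weight is

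$$w(x,y)=\frac{\pi(y)\,\nu^-_y(x)}{\pi(x)\,\nu^+_x(y)}$$

when $\nu^+_x(y)>0$, and zero otherwise. It satisfies Assumptions 1 and 2, and all functions on a finite set are bounded. Proposition 3 therefore also gives Proposition 2 of Wang et al. (2015).

## 4 A synthetic poset

We now show that the first inequality in (2) can be an equality for all $K$ and $r$ at once. Fix $C_1,C_2>0$ and positive numbers $p_{+1},p_{-1}$ with sum one. Take two chains above a common least element,

$$\mathcal S=\{\perp\}\cup\big(\{1,\dots,R\}\times\{+1,-1\}\big),$$

with $\rho(\perp)=0$, $\rho(j,\epsilon)=j$, $\pi(\perp)=1$ and $\pi(j,\epsilon)=C_2^jp_\epsilon$.

From $\perp$, the proposal chooses $(1,\epsilon)$ with probability $p_\epsilon$. After that it moves up the chosen chain. The backward kernel selects the unique parent. Assumptions 1 and 2 hold with $w=C_2$ on covering pairs and $w=0$ elsewhere. Let $\phi(j,\epsilon)=C_1\epsilon$ and $\phi(\perp)=0$.

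Write $m=p_{+1}-p_{-1}$, and let $X_r$ be the average of $\epsilon$ over the particles of rank $r$. Then $\pi_r\phi=Bm$ and $\pi_{r,K}\phi=BX_r$. The types at rank one are independent with mean $m$. All sampled weights are equal, so later ranks follow the model of Section 3.1. Thus $\mathbb E[X_r]=m$ and $\mathbb E[1-X_r^2]=(1-1/K)^r(1-m^2)$, which gives

$$\mathbb E\big[(\pi_{r,K}\phi-\pi_r\phi)^2\big]=\Big\{1-\Big(1-\frac1K\Big)^r\Big\}B^2(1-m^2).$$

The bound is therefore attained for every value of $\pi_r\phi$ in $(-B,B)$.

## 5 Conclusion and discussion

We have derived the consistency of CSMC with bounded weights from a single inequality between successive ranks. Like the original proof, ours uses the identity linking $\pi_{r-1}$ to $\pi_r$, together with the conditional mean, conditional independence and boundedness of the terms in (1). The routes differ in what they need beyond these basic facts.

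| Route | Further steps |
|---|---|
| Triangle inequality | Split the error, estimate the sampling error, propagate the inherited error, apply Minkowski's inequality |
| Martingale | Construct the martingale, telescope the error, use orthogonality, estimate the conditional variances |
| Exact second moment | Construct a two-particle measure for each pattern of meetings, prove the expansion, bound its terms |
| This paper | Expand one square, discard $K$ nonnegative terms |

By this comparison, the proof is the simplest we know. The saving is smallest against a martingale proof trimmed to the present hypotheses, since inequality (5) below can also be obtained from a conditional variance calculation. Likewise, (2) can be read off the formula of Cérou et al. (2011) by bounding every term in which the two lines meet. We claim the short derivation as our contribution, and not unbiasedness or the rate $1/K$, which are classical.

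The longer arguments remain useful because they give more. Webber (2019) treats other resampling schemes and unbounded test functions. Under regularity conditions, Cérou et al. (2011) control the relative error, which is more informative than (2) when $\|\pi_R\|$ is much smaller than $C_2^R$.

## Appendix: Proof of $L^2$ convergence

*Proof of Proposition 3.* We show by induction on $r=0,\dots,R$ that, for all $C_1$ and all measurable $\phi$ with $|\phi|\le C_1$, and with $B=C_1C_2^r$,

$$\mathbb E[\pi_{r,K}\phi]=\pi_r\phi,\qquad \mathbb E\big[B^2-(\pi_{r,K}\phi)^2\big]\ge\Big(1-\frac1K\Big)^r\big\{B^2-(\pi_r\phi)^2\big\}.\tag{3}$$

This suffices. Given the equality in (3), subtracting both sides of its inequality from $B^2-(\pi_r\phi)^2$ yields the first bound in (2). The second follows from $0\le1-(1-1/K)^r\le r/K$.

For $r=0$, (3) holds because $\pi_{0,K}=\pi_0$. For $r\ge1$, let

$$\psi(x)=\int\nu_x^+(dy)\,w(x,y)\,\phi(y).$$

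Since $|\psi|\le C_1C_2$, the induction hypothesis applies to $\psi$ at rank $r-1$ with the same $B$. The target value is also the same:

$$\pi_{r-1}\psi=\iint\mathbf 1[\rho(x)=r-1]\,\phi(y)\,w(x,y)\,\tau^+(dx,dy)=\iint\mathbf 1[\rho(y)=r]\,\phi(y)\,\tau^-(dx,dy)=\pi_r\phi.\tag{4}$$

Here Assumption 2 exchanges the indicators, Assumption 1 replaces $w\tau^+$ by $\tau^-$, and the last step uses $\nu_y^-(\mathcal S)=1$.

Now consider the terms $Z_k$ in (1). Each step multiplies the total mass by at most $C_2$, so $|Z_k|\le B$. Given the earlier draws, the $Z_k$ are independent with mean $Y=\pi_{r-1,K}\psi$, including when the mass is zero. Hence $\mathbb E[\pi_{r,K}\phi]=\mathbb E[Y]$, and $\mathbb E[Z_kZ_l]=\mathbb E[Y^2]$ for $k\ne l$. Discarding the nonnegative terms with $k=l$ gives

$$\mathbb E\big[B^2-(\pi_{r,K}\phi)^2\big]=\frac1{K^2}\sum_{k,l}\mathbb E\big[B^2-Z_kZ_l\big]\ \ge\ \Big(1-\frac1K\Big)\,\mathbb E\big[B^2-Y^2\big].\tag{5}$$

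Both parts of (3) now follow from the induction hypothesis for $Y$ and from (4). □
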